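\documentclass{amsproc}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\numberwithin{equation}{section}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\cS}{\mathcal S}
\newcommand{\B}{\mathbb B}

\begin{document}

\title[A short convergence proof for thresholding]{A short proof of convergence to local minimizers for thresholding methods in interface related optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In this paper, we revisit the convergence theory of Wang, Zeng and Zhang for discretized interface problems whose energy is strictly concave in the phase variable and convex in the state variable. Their main theorem says that a limit point of the alternating thresholding scheme is a local minimizer, provided that thresholding has no tie there and the increments of the state variable tend to zero. We prove it in a few lines by applying one thresholding step to each nearby competitor. The proof needs no hypothesis on the increments, and it allows a single thresholding sweep per iteration. We also recover their other convergence theorems, with a correction to one descent statement.
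\end{abstract}

\maketitle

\section{Introduction}

Image segmentation, topology optimization and surface reconstruction all ask for a partition of a domain that balances a fidelity term against the size of the interfaces. One family of numerical methods stores each phase as a characteristic function and updates it by convolution and thresholding. It began with the scheme of Merriman, Bence and Osher \cite{MBO}, received a variational formulation from Esedoglu and Otto \cite{EO}, and led to the iterative convolution thresholding method (ICTM) \cite{WLWW,WW}.

For $n\ge2$ phases on $p$ grid points, Wang, Zeng and Zhang \cite{WZZ} put the discretized models in the common form
\begin{equation}\label{prb}
\min_{u\in C,\ \theta\in\cS}\ \Phi(u,\theta):=h(\theta)+\sum_{i=1}^n\sum_{j=1}^p u_{i,j}f_{i,j}(\theta)+g(u).
\end{equation}
Here $C$ is the finite set of matrices in $\{0,1\}^{n\times p}$ with exactly one $1$ in each column, and $\cS$ is a nonempty closed convex subset of a Euclidean space. The functions $h$ and $f_{i,j}$ are convex, and they are continuous on $\cS$. The function $g$, which approximates the perimeter, is strictly concave.

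The convergence of alternating minimization for \eqref{prb} is the subject of Theorems 3, 5, 7 and 9 of \cite{WZZ}. The first two concern exact solvers for the subproblems. The central one is Theorem 7, which treats thresholding in $u$ combined with inexact minimization in $\theta$, and from which Theorem 9 is deduced. It states that if $\|\theta^{k+1}-\theta^k\|\to0$, then every limit point $(\bar u,\bar\theta)$ at which thresholding has no tie is a local minimizer, even against competitors with $u$ in the convex hull of $C$.

The proof in \cite{WZZ}, the only one we know of, treats the variable $u$ in three stages. It passes to the limit in the fixed point condition of an inner loop, which is where $\|\theta^{k+1}-\theta^k\|\to0$ enters. It then shows, by directional derivatives and a convex hull argument, that $\bar u$ is a strict local minimizer of $\Phi(\cdot,\bar\theta)$. Finally, it shows that minimality survives a perturbation of $\theta$, by a compactness argument that relies on a lemma about exactness of the convex relaxation.

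In this paper, we replace these stages by two uses of one inequality: thresholding lowers the energy whenever it moves the point, and it does so \emph{also at non-binary points}. In the absence of ties, thresholding is constant near $(\bar u,\bar\theta)$. The inequality at the limit point identifies the constant as $\bar u$. The inequality at a nearby competitor $(u,\theta)$ then gives
\[
\Phi(u,\theta)\ \ge\ \Phi(\bar u,\theta)\ \ge\ \Phi(\bar u,\bar\theta),
\]
where the last step is the optimality of $\bar\theta$ for a convex problem. Neither the hypothesis on the increments nor the inner loop is needed.

The ingredients have a history. Descent by linearization of a concave function is classical; see \cite{Man} for polyhedra and \cite{EO,vGGOB} for threshold dynamics. For fixed $\theta$, our use of it at a competitor is an instance of a criterion of Pham Dinh and Le Thi \cite{PL}: a point $\bar x$ locally minimizes a difference $a-b$ of convex functions if $\partial b(x)$ meets $\partial a(\bar x)$ for all feasible $x$ near $\bar x$. The identification of the limit follows the pattern of Zangwill's convergence theorem \cite{Zan}. Uniqueness in a linear subproblem appears as a test for local optimality in \cite[Section 4.1]{LMT} for $k$-means and in \cite[Appendix A]{AK} for the Frank--Wolfe method, and local optimality for alternating methods with a linear block was already studied in \cite{WH}. Our handling of the $\theta$-update is that of \cite{WZZ}. What we add is the observation that thresholding the competitor deals with both variables at once. None of the results just cited is used in our proofs. Convergence of thresholding without spatial discretization is a different question; see \cite{CMP,FM}.

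Section~\ref{sec:alg} describes the algorithms. Section~\ref{sec:conv} contains the proofs; the main one is that of Theorem~\ref{thm:main}, which depends only on Lemma~\ref{lem}. Section~\ref{sec:con} closes with some remarks.

\section{Algorithmic framework}\label{sec:alg}

Let $\hat C$ be the convex hull of $C$. The relaxation of \eqref{prb} is
\begin{equation}\label{relax}
\min_{u\in\hat C,\ \theta\in\cS}\ \Phi(u,\theta).
\end{equation}
Norms and inner products are Euclidean, $\B_r(x)$ is the closed ball of radius $r$ about $x$, and $\B_\infty(x)$ is the whole space. We write $\partial_\theta$ for the convex subdifferential in $\theta$ and $\mathcal N_\cS(\theta):=\{\eta \mid \langle\eta,s-\theta\rangle\le0\ \ \forall s\in\cS\}$ for the normal cone.

The first scheme solves both subproblems exactly. For $r\in(0,\infty]$, put
\[
C_r^*(\theta):=\{u\in C \mid \Phi(u,\theta)\le\Phi(v,\theta)\ \ \forall v\in C\cap\B_r(u)\}.
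\]
A point of $\hat C\setminus C$ is a nontrivial convex combination of points of $C$, so by strict concavity its energy exceeds $\min_C\Phi(\cdot,\theta)$. Hence
\begin{equation}\label{exact}
C_\infty^*(\theta)=\argmin_{u\in\hat C}\Phi(u,\theta).
\end{equation}
Thus Algorithm~\ref{alg:exact} is \cite[Algorithm 1]{WZZ} for $r=\infty$ and \cite[Algorithm 2]{WZZ} for $r<\infty$. As in \cite[(2.2)]{WZZ}, every $\theta^k$, including $\theta^0$, is a minimizer of $\Phi(u^k,\cdot)$, and these minimizers are assumed to exist.

\begin{algorithm}[ht]
\caption{Exact alternating minimization}\label{alg:exact}
\begin{flushleft}
{\bf Input:} $r\in(0,\infty]$, $u^0\in C$ and $\theta^0\in\argmin_{\theta\in\cS}\Phi(u^0,\theta)$.

{\bf For} $k=0,1,\dots$, stop if $u^k\in C_r^*(\theta^k)$, and otherwise:

{\bf 1.} Choose $u^{k+1}\in C_r^*(\theta^k)$.

{\bf 2.} Choose $\theta^{k+1}\in\argmin_{\theta\in\cS}\Phi(u^{k+1},\theta)$.
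\end{flushleft}
\end{algorithm}

The second scheme uses thresholding. For this scheme we assume, as in \cite{WZZ}, that $g$ is continuously differentiable. Then $\Phi$ and $\nabla_u\Phi(u,\theta)=(f_{i,j}(\theta))_{i,j}+\nabla g(u)$ are continuous on $\hat C\times\cS$. We define thresholding on all of this set by
\begin{equation}\label{T}
T(u,\theta):=\argmin_{v\in C}\ \langle\nabla_u\Phi(u,\theta),v\rangle,\qquad (u,\theta)\in\hat C\times\cS.
\end{equation}
An element of $T(u,\theta)$ is obtained by placing the $1$ of each column at a smallest entry of the same column of $\nabla_u\Phi(u,\theta)$. We call $(u,\theta)$ \emph{tie-free} if $\argmin_i\nabla_{u_{i,j}}\Phi(u,\theta)$ is a singleton for every $j$, or equivalently if $T(u,\theta)$ is a singleton.

\begin{algorithm}[ht]
\caption{Thresholding in $u$ with an inexact update of $\theta$}\label{alg:thr}
\begin{flushleft}
{\bf Input:} $(u^0,\theta^0)\in C\times\cS$ and tolerances $\varepsilon_k\to0$.

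{\bf For} $k=0,1,\dots$:

{\bf 1.} Starting from $u^{k,0}=u^k$, perform a finite number $t_k\ge1$ of sweeps $u^{k,t+1}\in T(u^{k,t},\theta^k)$, and let $u^{k+1}=u^{k,t_k}$.

{\bf 2.} Choose $\theta^{k+1}\in\cS$ with $\Phi(u^{k+1},\theta^{k+1})\le\Phi(u^{k+1},\theta^k)$ and
\begin{equation}\label{res}
\operatorname{dist}\bigl(0,\ \partial_\theta\Phi(u^{k+1},\theta^{k+1})+\mathcal N_\cS(\theta^{k+1})\bigr)\le\varepsilon_{k+1}.
\end{equation}
\end{flushleft}
\end{algorithm}

Sweeping until $u^{k,t+1}=u^{k,t}$ turns Algorithm~\ref{alg:thr} into \cite[Algorithm 3]{WZZ}. That inner loop terminates by Lemma~\ref{lem} below, because $C$ is finite.

\section{Convergence results}\label{sec:conv}

We take the cases in the order of \cite{WZZ}. Sections~\ref{sec:exact} and \ref{sec:thr} can be read independently.

\subsection{Convergence analysis for the Global $\theta$ \& Global or Local $u$ cases}\label{sec:exact}

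Theorems 3 and 5 of \cite{WZZ} are stated under the following hypothesis.

\begin{assumption}\label{ass}
For every $\theta\in\cS$, the function $\Phi(\cdot,\theta)$ is injective on $C$.
\end{assumption}

They assert strict descent, termination at some index $K$, and inequality \eqref{exactmin} below for $\theta$ near $\theta^K$. The connectedness of $\cS$ gives termination and minimality at once, in a stronger form.

\begin{theorem}\label{thm:exact}
Under Assumption~\ref{ass}, Algorithm~\ref{alg:exact} stops at an index $K\le1$, with $u^K\in C$ and
\begin{equation}\label{exactmin}
\Phi(u^K,\theta^K)\le\Phi(u,\theta),\qquad\forall(u,\theta)\in\bigl(C\cap\B_r(u^K)\bigr)\times\cS.
\end{equation}
For $r=\infty$, this holds on all of $\hat C\times\cS$. Moreover, if $K=1$, then $\Phi(u^1,\theta^1)<\Phi(u^0,\theta^0)$ provided that
\begin{equation}\label{proviso}
\Phi(u^1,\theta^0)\le\Phi(u^0,\theta^0),
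\end{equation}
which is automatic for $r=\infty$.
\end{theorem}

\begin{proof}
For distinct $u,v\in C$, the continuous function $\Phi(u,\cdot)-\Phi(v,\cdot)$ has no zero on the convex set $\cS$, so its sign is constant. Therefore $C_r^*(\theta)$ does not depend on $\theta$. If the algorithm does not stop at $k=0$, then $u^1\in C_r^*(\theta^0)=C_r^*(\theta^1)$ and it stops at $k=1$. In either case $u^K\in C_r^*(\theta)$ for every $\theta\in\cS$, so
\[
\Phi(u^K,\theta^K)\le\Phi(u^K,\theta)\le\Phi(u,\theta)
\]
for $u\in C\cap\B_r(u^K)$, and by \eqref{exact} for $u\in\hat C$ when $r=\infty$. If $K=1$, then $u^1\ne u^0$, so \eqref{proviso} is strict by Assumption~\ref{ass}. It remains to note that $\Phi(u^1,\theta^1)\le\Phi(u^1,\theta^0)$.
\end{proof}

Condition \eqref{proviso} does not appear in \cite[Theorem 5]{WZZ}, but the descent claim can fail without it. Take $n=2$, $p=3$, $h=f_{i,j}=0$ and $r=\sqrt2$, so that neighbors in $C$ differ in one column. Let $x$ be the first row of $u$, let $m=x_1+x_2+x_3$, and set
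\[
g(u)=3m(3-m)+3x_1+4x_2+5x_3+3-\|u\|^2.
\]
This function is strictly concave, and its values on $C$ are distinct:
\[
\begin{array}{c|cccccccc}
x&000&100&010&001&111&110&101&011\\ \hline
g&0&9&10&11&12&13&14&15
\end{array}
\]
The point $100$ is not in $C_r^*$, whereas $111$ is. The algorithm may therefore move from $100$ to $111$, raising the energy from $9$ to $12$.

\subsection{Convergence analysis for the inexact $\theta$ \& Thresholding $u$ case}\label{sec:thr}

\subsubsection{Analysis of the thresholding step}

The next lemma is the usual descent inequality. What matters for us is that $u$ ranges over $\hat C$ and not only over $C$.

\begin{lemma}\label{lem}
Let $(u,\theta)\in\hat C\times\cS$ and $v\in T(u,\theta)$. Then $\Phi(v,\theta)\le\Phi(u,\theta)$, with equality only if $v=u$.
\end{lemma}

\begin{proof}
If $v\ne u$, then
\begin{equation}\label{tangent}
\Phi(v,\theta)<\Phi(u,\theta)+\langle\nabla_u\Phi(u,\theta),v-u\rangle\le\Phi(u,\theta).
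\end{equation}
The first inequality is strict concavity. The second holds because $v$ minimizes the linear function in \eqref{T} over $C$, hence over $\hat C$, which contains $u$.
\end{proof}

In particular, no step of Algorithm~\ref{alg:thr} raises the energy, and
\begin{equation}\label{mono}
\Phi(u^{k+1},\theta^{k+1})\le\Phi(u^{k,1},\theta^k)\le\Phi(u^k,\theta^k).
\end{equation}

\subsubsection{Convergence analysis}

We now prove \cite[Theorem 7]{WZZ}, without the hypothesis $\|\theta^{k+1}-\theta^k\|\to0$.

\begin{theorem}\label{thm:main}
Let $(\bar u,\bar\theta)$ be a limit point of a sequence $\{(u^k,\theta^k)\}$ generated by Algorithm~\ref{alg:thr}. Then $\bar u\in C$. If $(\bar u,\bar\theta)$ is tie-free, then there is $\epsilon>0$ such that
\begin{equation}\label{locmin}
\Phi(\bar u,\bar\theta)\le\Phi(u,\theta),\qquad\forall(u,\theta)\in\bigl(\hat C\cap\B_\epsilon(\bar u)\bigr)\times\bigl(\cS\cap\B_\epsilon(\bar\theta)\bigr).
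\end{equation}
\end{theorem}

\begin{proof}
Since $C$ is finite and $\cS$ is closed, there is a subsequence, indexed by $l$, with $u^l=\bar u\in C$ and $\theta^l\to\bar\theta\in\cS$. For $\theta\in\cS$, convexity and \eqref{res} give $\Phi(\bar u,\theta)\ge\Phi(\bar u,\theta^l)-\varepsilon_l\|\theta-\theta^l\|$. In the limit,
\begin{equation}\label{thetaopt}
\Phi(\bar u,\theta)\ge\Phi(\bar u,\bar\theta),\qquad\forall\theta\in\cS.
\end{equation}

Write $T(\bar u,\bar\theta)=\{v\}$. This amounts to finitely many strict inequalities between continuous functions, so $T=\{v\}$ on a neighborhood $U$ of $(\bar u,\bar\theta)$ in $\hat C\times\cS$. In particular, $u^{l,1}=v$ for large $l$. By \eqref{mono}, the energies decrease to their subsequential limit $\Phi(\bar u,\bar\theta)$, and
\[
\Phi(\bar u,\bar\theta)\le\Phi(u^{l+1},\theta^{l+1})\le\Phi(v,\theta^l)\longrightarrow\Phi(v,\bar\theta).
\]
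Lemma~\ref{lem} at $(\bar u,\bar\theta)$ now forces $v=\bar u$.

Thus $T(u,\theta)=\{\bar u\}$ for every $(u,\theta)\in U$. Lemma~\ref{lem} at $(u,\theta)$ and \eqref{thetaopt} give
\[
\Phi(u,\theta)\ge\Phi(\bar u,\theta)\ge\Phi(\bar u,\bar\theta).\qedhere
\]
\end{proof}

Assumption 2 of \cite{WZZ} requires each column of $\nabla_u\Phi$ to have distinct entries throughout $C\times\cS$. It makes every limit point tie-free, so Theorem~\ref{thm:main} also contains \cite[Corollary 8]{WZZ}.

\subsubsection{Analysis of the one-step update of $\theta$}

The next result contains \cite[Theorem 9]{WZZ}. We use the same reduction as that paper, except that no lower bound on $\Phi$ is assumed.

\begin{theorem}\label{thm:pg}
Suppose that $\Phi$ is continuously differentiable, that $\nabla_\theta\Phi$ is $L$-Lipschitz in $\theta$, and that $0<\alpha<2/L$. Replace Step 2 of Algorithm~\ref{alg:thr} by
\[
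\theta^{k+1}=\operatorname{Proj}_\cS\bigl(\theta^k-\alpha\nabla_\theta\Phi(u^{k+1},\theta^k)\bigr).
\]
Then every limit point $(\bar u,\bar\theta)$ has $\bar u\in C$, and every tie-free limit point satisfies \eqref{locmin} for some $\epsilon>0$.
\end{theorem}

\begin{proof}
Put $\varphi_k=\Phi(u^{k+1},\cdot)$ and $d^k=\theta^{k+1}-\theta^k$. The optimality condition for the projection is
\[
\eta^k:=-\nabla\varphi_k(\theta^k)-d^k/\alpha\in\mathcal N_\cS(\theta^{k+1}).
\]
Testing it against $\theta^k\in\cS$ gives $\langle\nabla\varphi_k(\theta^k),d^k\rangle\le-\|d^k\|^2/\alpha$. Integrating the Lipschitz gradient along $d^k$, we obtain
\[
\varphi_k(\theta^{k+1})\le\varphi_k(\theta^k)-\Bigl(\frac1\alpha-\frac L2\Bigr)\|d^k\|^2,
\]
and $\varphi_k(\theta^k)\le\Phi(u^k,\theta^k)$ by Lemma~\ref{lem}. If a limit point exists, the nonincreasing energies converge, so $d^k\to0$. Then \eqref{res} holds with
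\[
\varepsilon_{k+1}:=\|\nabla\varphi_k(\theta^{k+1})+\eta^k\|\le(L+1/\alpha)\|d^k\|\longrightarrow0.
\]
The sequence is therefore a run of Algorithm~\ref{alg:thr}, and Theorem~\ref{thm:main} applies.
\end{proof}

\subsubsection{Interpretation for the ICTM}

The ICTM of \cite{WLWW,WW} thresholds only once between consecutive updates of $\theta$. This is the choice $t_k=1$, so Theorem~\ref{thm:main} covers it directly. Inequality \eqref{tangent} also shows that the partition settles after finitely many steps and that the tie-free condition is necessary. These two facts are not needed above. For counterparts without the variable $\theta$, see \cite[Proposition 4.6]{vGGOB} and \cite[Appendix A]{AK}.

\begin{proposition}\label{prop}
Let $(\bar u,\bar\theta)$ be a limit point of a sequence generated by Algorithm~\ref{alg:thr}. Then $u^k=\bar u$ for all large $k$. If $(\bar u,\bar\theta)$ is not tie-free, then it is not a local minimizer of \eqref{relax}.
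\end{proposition}

\begin{proof}
Since $\Phi-g$ is affine in $u$, the slack in the first inequality of \eqref{tangent} is $g(u)+\langle\nabla g(u),v-u\rangle-g(v)$, whatever the value of $\theta$. Let $\delta>0$ be its minimum over distinct $u,v\in C$. Every sweep that changes $u$ lowers the energy by at least $\delta$, and the energy never falls below $\Phi(\bar u,\bar\theta)$. Hence there are only finitely many such sweeps, which proves the first claim.

If there is a tie, choose $v\in T(\bar u,\bar\theta)\setminus\{\bar u\}$. As in \eqref{tangent}, for every $s\in(0,1]$,
\[
\Phi\bigl(\bar u+s(v-\bar u),\bar\theta\bigr)<\Phi(\bar u,\bar\theta)+s\langle\nabla_u\Phi(\bar u,\bar\theta),v-\bar u\rangle\le\Phi(\bar u,\bar\theta).\qedhere
\]
\end{proof}

\subsection{Summary of the convergence results}

\begin{itemize}
\item[1.] Under Assumption~\ref{ass}, exact alternating minimization stops after at most one update. Its output satisfies the minimality assertions of \cite[Theorems 3 and 5]{WZZ}, with $\theta$ ranging over all of $\cS$.
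\item[2.] With thresholding in $u$, and either an inexact or a projected gradient update of $\theta$, a limit point is a local minimizer of \eqref{relax} if and only if it is tie-free. This contains \cite[Theorems 7 and 9, Corollary 8]{WZZ}.
\end{itemize}

\section{Conclusion and discussions}\label{sec:con}

In this paper, we showed that the inequality behind the energy decay of the ICTM also yields local minimality, once it is applied to relaxed competitors as well as to iterates. As in \cite{WZZ}, the thresholding theorems concern limit points. By \eqref{mono}, these exist whenever $\Phi(u,\cdot)$ is coercive on $\cS$ for each $u\in C$.

The proof of Theorem~\ref{thm:main} uses nothing about $C$ beyond its finiteness, if tie-free is read as saying that \eqref{T} has a unique solution. It therefore applies without change to partitions with prescribed phase volumes, or with any other constraint on $u$ that does not involve $\theta$.

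\end{document}
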